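\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{The energy cost of steering many spheres in a Stokes fluid through leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ rigid spheres of radius $a$ in a Stokes fluid, initially well separated in a unit cube, with their exact hydrodynamic interactions. The velocities and spins of $m$ leaders are controlled, and the other spheres are passive. We determine, up to constant factors, the least viscous dissipation needed to bring the distribution of the spheres within a fixed tolerance of a different target distribution, in two regimes. For a fixed number of leaders, above an absolute constant, and $a\le N^{-4}$, it is of order $aN^{4/3}$. For an evenly spread positive fraction of leaders, however small, and $Na$ bounded, it is of order $aN^{1/3}\log^2N$. Motions that keep the cloud dilute cost at least a multiple of $aN$. Thus, with a positive fraction of leaders in the mean-field scaling $a\sim1/N$, the optimal cost tends to zero and nearly optimal motions leave the dilute regime.
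\end{abstract}

\section{Introduction}

A common way to control a large multi-agent system is to act on some agents, the leaders, and to replace the others by a density. The optimal control problem is then passed to a mean-field or kinetic limit \cite{ACFK,FPR}. Zoppello \cite{Z} developed this program for systems in which the followers are driven by the \emph{velocities} of the leaders, with spheres in a viscous fluid as the motivating example. She considered a granular regime, with a fixed number of leaders, and a kinetic regime, with a fixed percentage of them. Her paper ends with a heuristic comparison of what each regime can reach and of how much energy it uses. The aim of the present paper is to settle this comparison for the motivating example.

For spheres in a Stokes fluid, controllability of one or two passive particles is studied in \cite{SZAM,WIGM,ZSM}, and \cite{ZSM} also treats a kinetic limit of the far-field model. Mean-field limits of uncontrolled suspensions are proved in \cite{Ho,Me} for well separated particles. Experiments with two spheres, and computations with up to ten, all of them controlled, show that energy is saved by bringing the spheres closer during transport \cite{MSLB}. We know of no earlier result on the optimal dissipation for large $N$, even when every sphere is controlled.

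We use the full Stokes equations, and we control both the velocity and the spin of each leader. The spheres start in the unit cube at mutual distances at least of order $N^{-1/3}$. Let $\cE_N$ be the least dissipation needed to bring their empirical measure, in unit time, within a fixed tolerance of a target from which it is initially twice as far. We prove that
\[
\cE_N\asymp aN^{4/3}\quad\text{(granular regime)},\qquad\qquad
\cE_N\asymp aN^{1/3}\log^2N\quad\text{(kinetic regime)}.
\]
The first law (Theorem \ref{granular}) is for fixed $m$ above an absolute constant and $a\le N^{-4}$. The second (Theorem \ref{kinetic}) is for evenly spread leaders and bounded $Na$, and its constants do not depend on the percentage of leaders. The lower bounds come from a single estimate valid for every $m$ (Theorem \ref{lower}).

The exponents can be explained as follows. A few leaders have to visit the followers along a tour of length $N^{2/3}$, against a drag of order $a$. Many leaders can instead lock the followers into cages and then merge the cages. A compact group of $k$ spheres has drag $ak^{1/3}$, and it travels a distance $(k/N)^{1/3}$ to meet its neighbours. With $N/k$ groups, each dyadic value of $k$ costs $aN^{1/3}$ if it is given unit time, and $\log N$ such stages have to share that time.

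Several of our tools have known origins. The logarithmic functional is that of Crippa and De Lellis \cite{CDL}; see \cite{BOS} for a related estimate on demixing, and \cite{BCDL} for asymmetric inequalities like Lemma \ref{lusin}. Dyadic merging is standard in branched transport \cite{Xia}. Runge approximation was used to control Stokes flows in \cite{GH,Ko}. We use the method of reflections as in \cite{Ho,Me}, and we exclude collisions with a dilation test field, following \cite{HS}.

\section{The system of spheres and mathematical preliminaries}

Let $B_i=B(X_i,a)$, $i=1,\dots,N$, be balls with disjoint closures in a fluid of unit viscosity filling $\R^3$. The first $m$ are the leaders. Let $\cV$ be the Hilbert space of divergence-free fields in $L^6(\R^3)$ with gradient in $L^2$, with $\langle v,w\rangle=\int\nabla v:\nabla w$ and norm $\|v\|$. The controls are $(u_i,\omega_i)\in\R^6$, $i\le m$. The \emph{flow} $v$ is the element of least norm among the fields of $\cV$ that are rigid motions on every ball and equal $u_i+\omega_i\times(x-X_i)$ on $B_i$ for $i\le m$. This is the Stokes problem with no-slip conditions and with followers free of force and torque. The dissipated power is $\|v\|^2$, and the equations of motion are
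\begin{equation}\label{system}
\dot X_i=v(X_i),\qquad i=1,\dots,N.
\end{equation}
The right-hand side is linear in the controls and smooth in the configuration (see \cite{ADHLM}). A \emph{motion} is a solution of \eqref{system} on a compact time interval, with bounded controls and without contacts. A sphere is \emph{idle} if it is a follower, or a leader that is given the velocity and spin it would have as a follower.

Put
\[
Q=[0,1]^3,\qquad h=N^{-1/3},\qquad \phi=Na^3,\qquad \mu_N(t)=\frac1N\sum_i\delta_{X_i(t)},
\]
and let $\cW_1$ be the Wasserstein distance. For constants $A\ge1$ and $\delta>0$ we assume:
\begin{itemize}
\item[(H)] The initial centres lie in $Q$ at mutual distances at least $h/A$, and $a\le h/(4A)$.
\item[(T)] The target $\nu$ is a probability measure on $Q$ with $\cW_1(\mu_N(0),\nu)\ge2\delta$.
\end{itemize}
The optimal control problem is
\[
\cE_N=\inf\Big\{\int_0^1\|v\|^2dt:\ \cW_1(\mu_N(1),\nu)\le\delta\Big\}.
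\]
Motions can be reparametrized, so $\cE_N$ is the infimum of $\cL^2$, where $\cL=\int\|v\|\,dt$ is the \emph{length} of a motion of arbitrary duration.

\subsection{Mathematical preliminaries}

Here and in Sections \ref{sec:gran} and \ref{sec:kin} we take $a$ as the unit of distance and put $H=h/a$. Then $Q$ has side $N^{1/3}H$, and a motion of length $\cL$ in these units gives $\cE_N\le a^3\cL^2$. Note that $a^3H^2=aN^{-2/3}$. We write $v_B$ for the mean of $v$ on $B$. In this subsection all gaps between spheres are at least $1/20$.

A divergence-free $H^1$ field on a unit ball has a divergence-free extension of comparable norm, supported in the concentric ball of radius $1+1/40$ \cite[Chapter III]{Ga}. We say that $w\in\cV$ is \emph{generated} by $n$ given balls if it is orthogonal to all fields vanishing on them. For $\psi$ divergence-free on these balls we then put $f_w(\psi)=\langle w,\tilde\psi\rangle$, where $\tilde\psi\in\cV$ is any extension. Thus $|f_w(\psi)|\le C\|w\|\,\|\psi\|_{H^1(\bigcup B_i)}$, and the restriction of $f_w$ to constants is the total force. With the Stokeslet $\cG(x)=(8\pi|x|)^{-1}(I+x\otimes x/|x|^2)$ we have
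\begin{equation}\label{decay}
e\cdot w(x)=f_w(\cG(x-\cdot)e),\qquad |\nabla^jw(x)|\le C_j\sqrt n\,\|w\|\,r^{-1-j},
\end{equation}
where $r\ge2$ is the distance from $x$ to the nearest of the $n$ centres.

Let $\cV_0$ be the space of fields that are rigid on the idle spheres and vanish on the others. Given a group of spheres, its controls, and an ambient Stokes flow $u$ near it, the \emph{disturbance} of the group is the field $w\in\cV$ of least norm such that $u+w$ satisfies the constraints on its balls. It is generated by the group and orthogonal to $\cV_0$. Its norm is bounded by a multiple of the size of the controls plus the $H^1$ norm of $u$ on the balls.

\begin{lemma}\label{consist}
Let $\bar v\in\cV$ be orthogonal to $\cV_0$. Suppose that on each $B_i$ it is within $\varepsilon_i$ in $H^1$ of a rigid motion, the prescribed one if the sphere is not idle. Then
\[
\|v-\bar v\|+\max_i|\dot X_i-\bar v_{B_i}|\le C\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.
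\]
\end{lemma}
\begin{proof}
Since $v-\bar v\perp\cV_0$, the flow $v$ is the point of $v+\cV_0$ nearest to $\bar v$. Subtracting from $\bar v$ the extensions of the errors, which have disjoint supports, gives another point of $v+\cV_0$. This bounds the first term, and Sobolev's inequality bounds the second.
\end{proof}

Spinning a leader does not change the configuration. The next two lemmas turn spins into forces.

\begin{lemma}\label{pair}
For every sufficiently large $d$ the following hold.
\begin{itemize}
\item[(i)] A \emph{pair}, made of two leaders with centres fixed at $0$ and $de_1$, exerts a nonzero total force for suitable spins.
\item[(ii)] In a \emph{trio}, made of an idle sphere at $0$ and two leaders with centres fixed at $de_1$ and $de_2$, the map from the spins to the velocity of the idle sphere is onto.
\end{itemize}
\end{lemma}
\begin{proof}
An isolated sphere spinning at the origin generates $\omega\times x/|x|^3$. On the other leader this field is a constant of size $O(d^{-2})$, up to $O(d^{-3})$. Cancel the constant with Stokes' solution for a translating sphere, and apply Lemma \ref{consist}. In (i), spinning the first sphere gives the total force $-6\pi d^{-2}\omega\times e_1+O(d^{-3})$. In (ii) the velocity is $-d^{-2}(\omega_1\times e_1+\omega_2\times e_2)+O(d^{-3})$.
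\end{proof}

From now on $d$ is a large absolute constant.

\begin{lemma}\label{functional}
Let $E$ be a finite-dimensional space of smooth divergence-free fields on an open set $\Omega$. There are distinct points $y_1,\dots,y_K\in\Omega$ with the following property. Fix suitably oriented pairs at the points $Dy_j$, with $D$ large. Then every $\ell\in E^*$ has the form $U\mapsto f_v(U(\cdot/D))$, where the spins are linear in $\ell$ and $\|v\|\le C|\ell|$, with $C$ independent of $D$. Any points close enough to the $y_j$ have the same property.
\end{lemma}
\begin{proof}
The functionals $U\mapsto F\cdot U(y)$ span $E^*$. Choose a basis $(F_j,y_j)$ among them. It remains a basis under small perturbations, so we may take the points distinct. Orient the $j$th pair so that, in isolation, it can exert the force $t_jF_j$ for every $t_j\in\R$. By \eqref{decay} and Lemma \ref{consist}, the flow of all the pairs differs from the sum of the isolated flows by $O(|t|/D)$. Hence the map $t\mapsto f_v(U(\cdot/D))$ converges, as $D\to\infty$, to the isomorphism $t\mapsto\sum_jt_jF_j\cdot U(y_j)$.
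\end{proof}

We shall use the space $\cP_q$ of polynomial Stokes flows of degree at most $q$, and the space $\cM_q$ spanned by the fields $\partial^\beta\cG\,e$ with $|\beta|\le q$. Let $w$ be generated by finitely many balls. By \eqref{decay} and Taylor expansion, $f_w|_{\cP_q}$ determines $w$ at infinity up to $O(|x|^{-q-2})$. If the origin is outside the balls, $f_w|_{\cM_q}$ determines the derivatives of $w$ there up to order $q$. The same holds for flows generated by point forces or by smooth forces.

Given $\psi\in\cP_q$, cut off its vector potential and its pressure inside the shell $S=\{1<|x|<2\}$. This gives a force $g_\psi\in C_c^\infty(S)$, linear in $\psi$, such that
\begin{equation}\label{cutoff}
\cG*g_\psi=\psi\quad\text{for }|x|\le1,\qquad\cG*g_\psi=0\quad\text{for }|x|\ge2.
\end{equation}

Both constructions will end with the following observation.

\begin{lemma}\label{atoms}
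There is $\varepsilon(\delta)>0$ such that, for all weights $p_1,\dots,p_J\in[0,\varepsilon(\delta)]$ of sum one, there are points $z_j\in Q$ with $\cW_1(\sum p_j\delta_{z_j},\nu)\le\delta/2$ in the original units. They can be taken at distance at least $c(J,\delta)$ from each other and from $J$ given points.
\end{lemma}
\begin{proof}
Divide $Q$ into cubes of diameter at most $\delta/4$. Assign the weights to the cubes in order, so that each cube receives its $\nu$-mass up to $2\varepsilon$. The points can be placed anywhere in their cubes.
\end{proof}

\section{Lower bound on the cost}

In this section we use the original units, and the gaps may be arbitrarily small. For balls $B'\subset B$, with $B'$ of radius $r$, the Sobolev--Poincar\'e inequality gives
\begin{equation}\label{SP}
|v_{B'}-v_B|\le Cr^{-1/2}\|\nabla v\|_{L^2(B)}.
\end{equation}
Let $g$ be the square root of the maximal function of $|\nabla v|^2$. Poincar\'e's inequality on dyadic balls, and the weak $(1,1)$ inequality, give respectively
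\begin{equation}\label{max}
|v(x)-v_{B(x,r)}|\le Crg(x),\qquad\int_Eg\le C|E|^{1/2}\|v\|.
\end{equation}

\begin{lemma}\label{lusin}
For continuous $v\in\cV$ and $0<\kappa\le1$,
\[
|v(x)-v(z)|\le C|x-z|\big(\kappa g(x)+\kappa^{-1/2}g(z)\big).
\]
\end{lemma}
\begin{proof}
Put $r=|x-z|$. Use \eqref{max} to compare $v(x)$ with $v_{B(x,\kappa r)}$ and $v(z)$ with $v_{B(z,2r)}$. By \eqref{SP} the two means differ by at most $C(\kappa r)^{-1/2}r^{3/2}g(z)$.
\end{proof}

The next lemma says that a sphere moves almost with the surrounding fluid, unless a leader or a large crowd is nearby.

\begin{lemma}\label{passive}
Let $v$ be the flow, with $a\le h/4$. Suppose that $B(z,6h)$ contains $k$ centres, of which $k_L$ belong to leaders, and put $e=\|\nabla v\|_{L^2(B(z,5h))}$. If $|X_i-z|\le2h$, then
\[
|\dot X_i-v_{B(z,3h)}|\le Ca^{-1/2}(k_L+k\phi^{1/9})^{1/2}e.
\]
\end{lemma}
\begin{proof}
Since $\dot X_i=v_{B_i}$, by \eqref{SP} we may assume that $k_L=0$ and $k\phi^{1/9}\le1/6$. Put $s=h/(4k)$, so that $4ka\le s/2$. Choose $\rho\in[4h,5h]$ such that no centre is within $s$ of $\partial B(z,\rho)$. Let $u\in\cV$ have least norm among the fields equal to $v$ outside $B(z,\rho)$. Interior estimates for the Stokes equations give
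\[
|\nabla u|+s|\nabla^2u|\le G:=Cs^{-3/2}e\ \text{ on }B(z,\rho-s/2),\qquad|\nabla u|\le Ch^{-3/2}e\ \text{ on }B(z,3h).
\]

Start from the balls $B(X_j,2a)$ with $X_j\in B(z,\rho)$. Repeatedly replace two intersecting balls by one that contains both and has the sum of their radii. We obtain disjoint balls $B(x_l,r_l)\subset B(z,\rho-s/2)$ with $\sum r_l\le2ka$. On each of them write $u-u(x_l)=\curl\Phi_l$, with $|\nabla^j\Phi_l|\le CGr_l^{2-j}$ for $j\le2$. Let $\chi_l$ be a cutoff supported in this ball and equal to one on $B(x_l,r_l-a)$. Then $\xi=\sum_l\curl(\chi_l\Phi_l)$ satisfies
\[
\|\xi\|^2\le CG^2\sum_lr_l^6a^{-3}\le Ck^9\phi\,e^2.
\]
The field $u-\xi$ is constant on each sphere in $B(z,\rho)$, so it competes with $v$. Both $\xi$ and $v-u$ are orthogonal to $u$, and therefore
\[
\|u\|^2+\|v-u\|^2=\|v\|^2\le\|u\|^2+\|\xi\|^2.
\]
Apply \eqref{SP} to $v-u$ and the gradient bound to $u$. This gives the estimate with $\phi^{1/3}+k^9\phi$ inside the square root, and this quantity is at most $2k\phi^{1/9}$.
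\end{proof}

\begin{theorem}\label{lower}
Assume (H) and (T). There are $c>0$ and $N_0$, depending only on $A$ and $\delta$, such that for $N\ge N_0$ and every $1\le m\le N$,
\[
\cE_N\ge c\min\Big\{1,\ aN^{1/3}\Big(\log^2N+\frac1{m/N+\phi^{1/9}}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
Take a competing motion. We may assume that its length $\cL$ is below a small constant. The field $v$ is Lipschitz in space, uniformly in time, so its flow map $Z_t$ preserves volume and carries the spheres rigidly. Let $r=h/(2A)$ and let $O$ be the union of the disjoint balls $B(X_i(0),r)$. Then $|O|$ depends only on $A$. To $y\in B(X_i(0),r)$ associate the index $i(y)=i$ and the point
\[
y'=X_i(0)+\frac ar\,(y-X_i(0))\in B_i(0).
\]

\emph{Step 1: spheres separate from the fluid around them.} Projecting $\mu_N(1)$ onto $Q$ does not increase its distance to $\nu$. So (T) gives $\frac1N\sum_i\min(|X_i(1)-X_i(0)|,\sqrt3)\ge\delta$, and at least $\delta N/4$ spheres move by $\delta/2$ or more. On the other hand, $\int_O|Z_1y-y|\,dy\le C\cL$ by Sobolev's inequality. Hence, for small $\cL$ and large $N$,
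\begin{equation}\label{separate}
|Z_1y-Z_1y'|\ge\delta/4\quad\text{on a subset of $O$ of measure at least }c.
\end{equation}

\emph{Step 2: the logarithm.} Let $\Psi(t)=\int_O\log(1+|Z_ty-Z_ty'|/h)\,dy$. Then $\Psi(0)\le C$, while $\Psi(1)\ge c\log N$ by \eqref{separate}. The map $y\mapsto Z_ty'$ sends Lebesgue measure on $O$ to a density at most $1/\phi$, carried by a set of volume $C\phi$. Lemma \ref{lusin} and \eqref{max} give
\[
\Psi'\le C\int_O\big(\kappa g(Z_ty')+\kappa^{-1/2}g(Z_ty)\big)dy\le C\big(\kappa\phi^{-1/2}+\kappa^{-1/2}\big)\|v\|.
\]
With $\kappa=\phi^{1/3}$ we find $\cL\ge c\phi^{1/6}\log N$.

\emph{Step 3: the number of leaders.} Let
\[
\Xi(t)=\int_O\min\big\{(|Z_ty-X_{i(y)}(t)|-h)_+,\,h\big\}\,dy.
\]
Then $\Xi(0)=0$, $\Xi(1)\ge ch$, and
\[
\Xi'\le\int_{Z_t(O)}\ \max_{i:\,|X_i-z|\le2h}|\dot X_i-v(z)|\,dz,
\]
where an empty maximum is zero. The quantities of Lemma \ref{passive} satisfy $\int k_L\,dz=Cm/N$, $\int k\,dz=C$ and $\int e^2dz=Ch^3\|v\|^2$. That lemma, \eqref{max} and the Cauchy--Schwarz inequality yield
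\[
\Xi'\le Ch\|v\|+Ca^{-1/2}h^{3/2}\Big(\frac mN+\phi^{1/9}\Big)^{1/2}\|v\|\le Ch\,\phi^{-1/6}\Big(\frac mN+\phi^{1/9}\Big)^{1/2}\|v\|.
\]
So $\cL\ge c\phi^{1/6}(m/N+\phi^{1/9})^{-1/2}$. Since $\phi^{1/3}=aN^{1/3}$, the theorem follows.
\end{proof}

\section{Granular regime}\label{sec:gran}

We first build, from boundedly many leaders, a device that acts as a point force. Fix $q=28$.

\begin{lemma}\label{motor}
There is a fixed finite arrangement of leaders about a point $z$, called a \emph{motor}, with the following property. Given $W,F\in\R^3$ and an ambient Stokes flow $u$, let its spheres translate with velocity $W$. For suitable spins, linear in $(W,F,u)$, the disturbance satisfies
\[
\|w\|\le Cb,\qquad w(x)=\cG(x-z)F+O(b\,|x-z|^{-q})\quad\text{for }|x-z|\ge C.
\]
Here $b=|W|+|F|+\|u\|_{C^1}$, with the norm taken on the motor, and the gradient of the remainder obeys the same bound.
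\end{lemma}
\begin{proof}
Take $z=0$, and use Lemma \ref{functional} with $E=\cP_q$ and one large value of $D$. Starting from the disturbance without spins, add spins so that $f_w(\psi)=F\cdot\psi(0)$ for all $\psi\in\cP_q$.
\end{proof}

\begin{lemma}\label{tweezers}
There are distinct points $y_1,\dots,y_K\in S$ and linear maps $V\mapsto F_j(V)$ on $\R^3$ such that $U=\sum_j\cG(\cdot-y_j)F_j(V)$ equals $V+O(|x|^{q+1})$ near the origin and $O(|x|^{-q-2})$ at infinity, with the corresponding bounds on $\nabla U$.
\end{lemma}
\begin{proof}
Point forces in $S$ span the dual of $\cP_q+\cM_q$. Choose a combination that acts on this space as the force $g_V$ of \eqref{cutoff} does.
\end{proof}

\begin{theorem}\label{granular}
There is an absolute constant $m_0$ with the following property. Assume (H), (T), $m\ge m_0$ and $a\le N^{-4}$. Then, for $N\ge N_0$,
\[
c\,\frac{aN^{4/3}}m\le\cE_N\le C\,aN^{4/3},
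\]
where $c$, $C$ and $N_0$ depend only on $A$ and $\delta$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{lower}, because $\phi^{1/9}\le1/N$. For the upper bound we construct a motion of length $O(NH)$, where now $H\ge N^{11/3}$. A \emph{crew} is a set of $K$ motors, with $K$ from Lemma \ref{tweezers}. Let $m_0$ be the number of leaders in two crews. All other spheres stay idle. Paths among separated obstacles are always taken to be segments with detours around small balls.

\emph{Step 1: elementary moves.} Let $\theta\ge\theta_0$, where $\theta_0$ is a large constant. A \emph{cluster} is a set of at most $\theta^{12}$ idle spheres whose centres lie in a ball of radius $2\theta^6$, at mutual distances at least $\theta^2/2$. It is \emph{fresh} if the centres are within distance $1$ of distinct points of a translate of $\theta^2\mathbb Z^3\cap B(0,\theta^6)$.

Suppose for now that the fluid contains only the motors and one or two clusters. Assign a force $F$ to each motor. Give it the spins of Lemma \ref{motor}, with $u$ the sum of the Stokeslets assigned to the other motors. We apply Lemma \ref{consist} to the sum $\bar v$ of the disturbances, for two kinds of moves with speeds at most one.
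\begin{itemize}
\item[a)] \emph{Travelling.} All assigned forces vanish, and the motors stay at distance at least $cs$ from each other and from the idle spheres, where $s\ge\theta$. Then $\|v\|\le C$ and the idle spheres have speed at most $C\theta^6s^{-q}$.
\item[b)] \emph{Carrying at scale $D\in\{\theta,\theta^7\}$.} The motors of one crew sit at $z+Dy_j$ with forces $DF_j(V)$, where $V=\dot z$. The other crew rests as in a), farther than $cD\theta$ from $z$. Each idle sphere is either within $CD/\theta$ of $z$ or farther than $cD\theta$. The Stokeslets add up to $U((x-z)/D)$, so every error $\varepsilon_i$ is $O(\theta^{1-q})$. Hence $\|v\|\le CD$. Up to $O(\theta^{7-q})$, the inner spheres have velocity $V$ and the outer ones are at rest.
\end{itemize}
During a time $O(\theta^{20})$ the errors in position add up to $O(\theta^{27-q})=O(1/\theta)$.

\emph{Step 2: rebuilding, towing and merging.} A crew can \emph{rebuild} a cluster by carrying its spheres one at a time, at scale $\theta$, to the sites of an empty lattice ball nearby. Each trip has length $O(\theta^8)$ and keeps the carried sphere $c\theta^2$ away from the other idle spheres. The total time is $O(\theta^{20})$, so the result is a fresh cluster. In the same way two clusters at distance of order $\theta^8$, with at most $\theta^{12}$ spheres in all, can be rebuilt into one.

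To \emph{tow} a fresh cluster, carry it at scale $\theta^7$ over a distance $\theta^{20}$, rebuild it, and repeat. If a second cluster is present, the second crew stays with it and rebuilds it after each of these stages, alternating between two sites. Towing over a distance $\ell\ge\theta^{20}$ takes time $O(\ell)$ and has length $O(\theta^7\ell)$. Two clusters are \emph{merged} by towing one to distance $\theta^8$ from the other and rebuilding them into one.

The crews arrive at their clusters simultaneously. They do so by move a), contracting their formations from scale $s=cH$ to scale $s=\theta^7$. They leave by a similar dilation. This displaces the spheres by at most $C\theta^6\int_{\theta^7}^\infty s^{-q}ds=O(1/\theta)$.

\emph{Step 3: the remaining clusters.} Let $v'$ be the flow of the subsystem considered so far, so that $\|v'\|\le C\theta^7$. Suppose that $\theta^{12}\le CN$ and that all other clusters are at distance at least $cH$ from the subsystem. On these clusters $|\nabla^jv'|\le CN^{3/2}H^{-1-j}$ by \eqref{decay}. Lemma \ref{consist} then gives $\|v-v'\|\le CN^2H^{-2}$. Over a total time $O(NH)$, the remote clusters therefore drift by $O(N^3)=o(H)$. Their deformation, and the additional errors within the subsystem, are $O(N^3/H)=o(1)$.

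\emph{Step 4: the hierarchy.} First assemble the motors, keeping the $m_0$ leaders $cH$ away from the idle spheres. This has length $O(N^{1/3}H)$, and Step 3 applies to it. Divide $Q$ into dyadic cubes of side comparable to $H$, each containing at most one centre, and call them the cubes of level $0$. There are $O(N8^{-j})$ cubes of level $j$, and each initially contains at most $8^j$ centres.

At stage $j$ take $\theta=\theta_j=\theta_08^{j/12}$. The crews run through the cubes of level $j$, passing from each to an adjacent one. In each cube they rebuild the clusters of its children and merge them. Since $\theta_{j-1}^2/\theta_j^2>0.7$, the output of stage $j-1$ consists of clusters for the new value of $\theta$. Every cluster at rest stays within $o(H)$ of the initial position of one of its spheres. So the paths can keep the distance $cH$ required in Step 3. As $\theta_j^{20}\le CN^{5/3}\le H$, the total time is $O(\sum_jN8^{-j}2^jH)=O(NH)$, and the total length is at most
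\[
C\sum_jN8^{-j}\,\theta_j^7\,2^jH\le CNH\sum_j8^{-j/12}\le CNH.
\]

Stop when the number of cubes is a large constant $J=J(A,\delta)$. Each cluster then has at most $CN/J$ spheres. Tow the clusters, one at a time, to the points of Lemma \ref{atoms}. This adds $O(N^{7/12}N^{1/3}H)\le CNH$ to the length. In the original units the clusters have vanishing diameter, and the motors carry the mass $m_0/N$. So $\cW_1(\mu_N,\nu)\le\delta$ at the end.
\end{proof}

\section{Kinetic regime}\label{sec:kin}

We now suppose that the leaders form an evenly spread positive fraction of the spheres:
\begin{itemize}
\item[(K)] Every point of $Q$ is within $\Lambda h$ of the initial centre of a leader, and $Na\le\lambda$.
\end{itemize}
The constants $\Lambda$ and $\lambda$ are arbitrary. In the units $a=1$ we have $H\ge N^{2/3}/\lambda$.

\begin{theorem}\label{kinetic}
Assume (H), (T) and (K). For $N\ge N_0(A,\delta,\Lambda,\lambda)$,
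\[
c(A,\delta)\,aN^{1/3}\log^2N\le\cE_N\le C(A)\,aN^{1/3}\log^2N.
\]
\end{theorem}

The lower bound is contained in Theorem \ref{lower}. For the upper bound we first put the followers in cages and then move the cages. Unless stated otherwise, constants in this section may depend on $A,\delta,\Lambda,\lambda$.

\subsection{Enclosing the followers}

For large $R$, the \emph{standard capsule} has a sphere at each point of $2.1\,\mathbb Z^3$ with $|x|\le R+2$. The $k\asymp R^3$ spheres with $|x|<R-2$ are the \emph{cargo}. The other $k'\le CR^2$ are leaders and form the \emph{cage}. A \emph{capsule} is a configuration whose centres are within $1/100$ of those of a translate of the standard one. The lattice has covering radius less than $1.82$. Hence, as long as the cage spheres stay within $1/50$ of their sites, no cargo centre can reach $|x|=R$ without an overlap.

Capsules are assembled by remote control.

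\begin{lemma}\label{arena}
Let $P(t)$, $0\le t\le1$, be a smooth path of configurations of finitely many idle spheres, with gaps at least $1/10$. There are points $y_1,\dots,y_K\ne0$ such that, for every large $D$, pairs with centres fixed at the points $Dy_j$ can make the spheres follow $P$ by spinning. The directions of the $y_j$ can be taken distinct and outside any given finite set.
\end{lemma}
\begin{proof}
Fix $t$. Let $V_i(\psi)$ be the velocities of the idle spheres in a polynomial ambient flow $\psi$, and let $w_\psi$ be their disturbance. We claim that $\psi\mapsto V(\psi)$ is onto. Suppose that $\sum_iF_i\cdot V_i(\psi)=0$ for all $\psi$. Let $w$ be the flow produced by the forces $F_i$ on these spheres, without torques. Since $w$ is rigid on the balls, $\langle w,w_\psi\rangle=0$, and so
\[
f_w(\psi)=f_w(\psi+w_\psi)=\sum_iF_i\cdot V_i(\psi)=0.
\]
Expanding \eqref{decay} in a power series shows that $w=0$ near infinity. The fluid region is connected and $w$ is analytic there, so $w=0$ and $F=0$. This proves the claim. By compactness, one space $\cP_q$ suffices for all $t$, with bounded right inverses.

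Apply Lemma \ref{functional} with $E=\cM_q$, which is invariant under dilations. Given $\psi\in\cP_q$ of unit norm, choose spins whose flow $v'$, in the absence of the idle spheres, satisfies $f_{v'}=g_\psi$ on $\cM_q$. Homogeneity gives $\|v'\|=O(D^{q+1})$. The Taylor polynomial of $v'$ of order $q$ at the origin is $\psi$. By \eqref{decay}, its derivatives of order $q+1$ are $O(1/D)$ on bounded sets. So $v'=\psi+O(1/D)$ near the idle spheres, while $w_\psi=O(1/D)$ on the pairs. By Lemma \ref{consist} with $\bar v=v'+w_\psi$, the true velocities are $V(\psi)+O(1/D)$. For large $D$ the map from spins to velocities is thus onto all along $P$, and a smooth right inverse gives the controls.
\end{proof}

\begin{proposition}\label{load}
Assume (H) and (K). There are $R$ and $M_0\ge R$, depending on $A$ and $\Lambda$, with the following property for large $N$. Divide $Q$ into dyadic cubes $Q_l$ of centres $z_l$ and side $MH$, with $M_0\le M<2M_0$, and call \emph{team} $l$ the spheres that start in $Q_l$. There is a motion of length $O(\sqrt NH)$ after which every team consists of capsules and single leaders, all at mutual distances at least $cH$. Moreover team $l$ lies within distance $H$ of $Q_l+\xi_l$, where $\xi_l=O(H)$ and $\xi_l-\xi_{l'}=o(|z_l-z_{l'}|)$ uniformly.
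\end{proposition}
\begin{proof}
Each team will perform a bounded number of operations, each of duration $O(H)$. We first show that the teams can work in parallel.

\emph{Step 1: feedback controls.} At each time the spheres are divided into \emph{clumps}, whose shapes range in a fixed compact set of configurations with gaps at least $1/20$. Let $x_\alpha$ be the first centre of clump $\alpha$. A \emph{party} is either one clump, or an idle clump $\rho$, its \emph{core}, together with boundedly many \emph{satellites} within distance $O(H)$. A satellite is a single leader, a pair, or a trio, up to a small deformation. We assume that clumps of different parties are at least $cH$ apart, and that within each party
\begin{equation}\label{spread}
\sum_{\beta\ne\alpha}|x_\alpha-x_\beta|^{-1}\le\varepsilon_0\quad\text{for every }\alpha.
\end{equation}
Here $\varepsilon_0$ is small and depends only on the shapes in that party. There are at most $N$ clumps, so the sums over the \emph{other} parties satisfy
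\begin{equation}\label{sums}
\sum_\beta|x_\alpha-x_\beta|^{-1}\le CN^{2/3}H^{-1}\le C,\qquad\sum_\beta|x_\alpha-x_\beta|^{-2}\le CN^{1/3}H^{-2}.
\end{equation}

Given fields $w_\beta$ generated by the clumps, put $u_\alpha=\sum_{\beta\ne\alpha}w_\beta$. Let $w'_\alpha$ be the disturbance of clump $\alpha$ in the ambient flow $u_\alpha$, under one of the following rules.
\begin{itemize}
\item[(i)] The clump is idle. Then $\|w'_\alpha\|\le C\|\nabla u_\alpha\|_\infty$, and its spheres have velocities $u_\alpha(x_\alpha)+O(\|\nabla u_\alpha\|_\infty)$. The norms are taken near the clump.
\item[(ii)] The clump is a satellite. All its spheres have velocity $\dot x_\rho+c_\alpha$, where $\dot x_\rho$ is given by (i) and $c_\alpha$ is prescribed, with $|c_\alpha|\le1$. In a trio this is achieved by the spins of Lemma \ref{pair}. Other satellites do not spin.
\item[(iii)] The clump is a configuration of Lemma \ref{arena}. Its pairs all translate with velocity $u_\alpha(x_\alpha)$ and spin as in that lemma.
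\end{itemize}
The map $(w_\beta)\mapsto(w'_\alpha)$ is affine. Adding the same constant to all the ambient flows of a party does not change its disturbances. So the linear part is bounded by the ambient gradients and, in case (ii), by $|u_\alpha(x_\alpha)-u_\rho(x_\rho)|$. By \eqref{decay},
\begin{equation}\label{diff}
|w_\beta(x)-w_\beta(y)|\le C\|w_\beta\|\,|x-y|\,\big(|x-x_\beta|^{-2}+|y-x_\beta|^{-2}\big).
\end{equation}
In the norm $\max_\beta\|w_\beta\|$, the other parties thus contribute $O(N^{1/3}/H)=o(1)$ to the linear part. The party itself contributes at most $1/4$, by the choice of $\varepsilon_0$. Hence the map is a contraction.

At its fixed point, $v=\sum w_\alpha$ is rigid on every ball and orthogonal to $\cV_0$. It is therefore the exact flow for controls that realize all the rules. These controls are continuous in the configuration, so they generate a motion. We have $\|w_\alpha\|\le C$, with an absolute constant when rule (iii) is not in use. Since $|\langle w_\alpha,w_\beta\rangle|=|f_{w_\alpha}(w_\beta)|\le C/|x_\alpha-x_\beta|$, the bounds \eqref{spread} and \eqref{sums} give
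\begin{equation}\label{power}
\|v\|^2\le CN.
\end{equation}

\emph{Step 2: gathering and scattering.} Let $Y_\alpha$ be fixed positions of the satellites relative to the core, with distinct directions and satisfying \eqref{spread}. Suppose that all clumps are $cH$ apart. To \emph{gather} the satellites, first move them one at a time to the relative positions $Y_\alpha+\eta HY_\alpha/|Y_\alpha|$, with $\eta$ small, keeping them $c'H$ away from all other clumps. Then move them together, radially and at unit speed, to the positions $Y_\alpha$. Mutual distances decrease during the radial stage, so \eqref{spread} holds throughout. To \emph{scatter} the satellites, perform the radial stage outwards.

Consider two idle clumps at distance $r$. By \eqref{sums} and \eqref{diff}, their relative velocity is $O(rN^{1/3}H^{-2})$, plus a term due to their own satellites whose time integral is $O(\log H)$. Over a time $O(H)$ their relative position changes by $o(r)$. By continuity, the planned separations of order $H$ therefore persist. Each clump moves by $O(H)$ in all.

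By (i), an idle clump is deformed by $O(N^{1/3}/H)=o(1)$ under the action of the other parties. In a scattering, the satellites deform their core by at most
\begin{equation}\label{deform}
C_1\sum_\alpha\int_0^\infty(|Y_\alpha|+t)^{-2}dt=C_1\sum_\alpha|Y_\alpha|^{-1},
\end{equation}
where $C_1$ depends only on the shapes.

\emph{Step 3: one capsule.} Pairs and trios are formed by gathering single leaders around a single sphere. This is allowed because $d$ is a large absolute constant.

Given $R$, fix a path $P$ for $3k+k'$ spheres as follows. At the start, one leader is a core at the origin, and $k$ trios and $k'-1$ leaders are its satellites. At the end, the $k$ idle spheres of the trios and the $k'$ leaders form a standard capsule, and the $2k$ leaders of the trios are its satellites. At both ends the satellites have distinct directions and satisfy \eqref{spread} with $\varepsilon_0/2$. At the end they are also so distant that \eqref{deform} is below $1/400$. Such a path exists: dilate, move the spheres one at a time, and contract. Take the $K$ pairs of Lemma \ref{arena} for this path. Choose $D$ so large that they can be added as satellites at both ends, with \eqref{spread} still valid and \eqref{deform} below $1/200$.

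To load $k$ followers, form a trio around each of them. Gather the trios, the cage leaders and the pairs into the starting configuration. Apply rule (iii) for unit time, with all $3k+k'$ inner spheres idle. In the frame of the pairs, the initial data and the equations differ by $o(1)$ from those of Lemma \ref{arena}. So the final configuration is within $o(1)$ of $P(1)$. Now scatter the pairs and the $2k$ leaders. The capsule remains idle from then on, and its total deformation stays below $1/100$.

\emph{Step 4: counting.} A team has at most $CA^3M^3$ spheres, with $C$ absolute. For large $M$ it has at least $(M/4\Lambda)^3$ leaders. It uses at most $(CA^3M^3/k+1)k'$ leaders for cages and fewer than $k$ to fill up its last cargo. It also needs $2k+2K$ leaders that are reused for every capsule, and one that is kept idle throughout. Since $k'/k\le C/R$, there are enough leaders if we choose first $R$ and then $M_0$ large. At the end the pairs are scattered into single leaders.

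Let $\xi_l$ be the displacement of the permanently idle leader of team $l$. Step 2 gives the stated bounds on $\xi_l$. The number of operations is bounded and $Q_l$ is convex. So, if the detours and the constants $\eta$ are small enough, the team stays within $H$ of $Q_l+\xi_l$. Treat the eight parity classes of cubes in turn, with the teams of one class performing the same type of operation at the same time. Then the parties of different active teams remain separated. The total time is $O(H)$, and \eqref{power} gives the bound on the length.
\end{proof}

\subsection{Moving the capsules}

When a cage moves, its cargo may be pressed against it. We must show that no contact occurs.

\begin{lemma}\label{contact}
Let finitely many unit spheres move without contact on $[0,T)$, $T<\infty$, under bounded forces $F_i$ and no torques. That is, $\langle v,\psi\rangle=\sum_iF_i\cdot\psi(X_i)$ for every $\psi\in\cV$ that is rigid on the balls. Then the gaps are bounded away from zero.
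\end{lemma}
\begin{proof}
Here constants may depend on all the data. Taking $\psi=v$ bounds $\|v\|$, and hence the positions. Call two spheres \emph{close} if their gap $\sigma$ is less than $1/100$. For close spheres use cylindrical coordinates about the line of centres, with origin at the midpoint $p$. Their \emph{neck} is
\[
\Omega=\{r<1/10,\ |z|<b(r)/2\},\qquad b(r)=\sigma+2-2\sqrt{1-r^2}\asymp\sigma+r^2.
\]
Every other centre is at distance more than $1.7$ from $p$. So the necks are disjoint and lie in the fluid.

Let $w\in\cV$ be rigid on the balls, and let $\ell(w)$ be the rate at which it opens the gap. The angular mean $\bar w_r$ of its radial component vanishes on both spheres, and incompressibility gives $\int\bar w_r\,dz=-r\ell(w)/2$. Hence $\int|\partial_z\bar w_r|^2dz\ge3r^2\ell(w)^2/b^3$, with equality for a parabolic profile. Therefore
\[
\int_\Omega|\nabla w|^2\ge\gamma(\sigma)\ell(w)^2,\qquad\gamma(\sigma)=6\pi\int_0^{1/10}\frac{r^3}{b^3}\,dr\ge\frac c\sigma.
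\]
So the form $\mathcal S(w,w')=\langle w,w'\rangle-\sum\gamma(\sigma)\ell(w)\ell(w')$, with the sum over the necks, is nonnegative on such fields.

We construct a field $\psi$ equal to $X_i$ on each $B_i$. Let $\Theta(s)=\frac32s-2s^3$. Take $C^{1,1}$ cutoffs $\chi_i$ supported in $B(X_i,2)$, equal to $1$ on $B_i$ and to $0$ on the other balls. We require that $\chi_i=\frac12+\Theta(z/b)$ in the necks of $B_i$, with $z$ pointing to $X_i$, that $\chi_i=0$ in the other necks, and that its first two derivatives be uniformly bounded outside the necks. Let $\Phi_i$ be a vector potential of the constant $X_i$ that equals $\frac12X_i\times(x-p)$ on each neck of $B_i$. It is obtained from $\frac12X_i\times x$ by adding gradients of truncated linear functions. Put $\psi=\sum_i\curl(\chi_i\Phi_i)$. In a neck,
\[
\psi=p+(2+\sigma)\curl\big(\tfrac r2\Theta(z/b)\,e_\vartheta\big),\qquad\ell(\psi)=2+\sigma.
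\]
The radial profile of $\psi-p$ is parabolic, and apart from its $z$-derivative all entries of $\nabla\psi$ are $O(1/b)$. Since $\int_\Omega b^{-2}\le C|\log\sigma|$, we get $\mathcal S(\psi,\psi)\le C(1+\Gamma)$, where
\[
\Gamma=\sum\int_\sigma^{1/100}\gamma(s)(2+s)\,ds.
\]
Now $\Gamma'=-\sum\gamma(\sigma)\ell(\psi)\ell(v)=\mathcal S(v,\psi)-\sum_iF_i\cdot X_i$. The Cauchy--Schwarz inequality for $\mathcal S$ gives $\Gamma'\le C(1+\Gamma)^{1/2}$. Thus $\Gamma$ is bounded, and the gaps are bounded below.
\end{proof}

Enclose each capsule in a ball of radius $R+4$ and each single leader in a ball of radius $2$. A \emph{plan} is a Lipschitz motion of these balls by translations, keeping them disjoint, together with fields $w(t)\in\cV$ that equal the velocity of each ball on that ball.

\begin{lemma}\label{traps}
Every plan can be followed by a motion of length at most $2\int\|w\|\,dt$ in which each sphere stays inside its ball.
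\end{lemma}
\begin{proof}
Parametrize the plan on $[0,1]$ so that $\int\|w\|^2\le4(\int\|w\|)^2$. Let $P_i(t)$ be the position that leader $i$ would have if it translated with its ball. Apply to it the force $F_i=\kappa(P_i-X_i)$ and no torque, and put $\Pi=\frac\kappa2\sum_{i\le m}|P_i-X_i|^2$. As long as the spheres are inside their balls, $w$ is a test field, and
\[
\Pi'=\langle v,w\rangle-\|v\|^2\le\tfrac12\|w\|^2-\tfrac12\|v\|^2.
\]
So $\int\|v\|^2\le\int\|w\|^2$ and $\Pi\le\frac12\int_0^1\|w\|^2$. For large $\kappa$ the leaders stay within $1/100$ of the $P_i$. The cages then stay closed, and every sphere remains strictly inside its ball. The forces are bounded, so by Lemma \ref{contact} the solution exists without contact up to time $1$. The resulting velocities and spins of the leaders are the controls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kinetic}]
After Proposition \ref{load} and Lemma \ref{traps}, it suffices to find a plan that reaches the target with $\int\|w\|\,dt\le C(A)\sqrt NH\log N+O(\sqrt NH)$. For a set of centre $z$ moving with velocity $V$ we use the field $\curl(\frac12\chi\,V\times(x-z))$, with a cutoff $\chi$. For a cube of side $s$, with $|V|\le C$ and a cutoff layer of thickness $\frac13\min(s,g)$, this field has norm at most
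\begin{equation}\label{block}
Cs^{1/2}(1+s/g)^{3/2}.
\end{equation}

The balls of one team fit, with unit gaps, into a cubic \emph{block} of side $s_0=C(A)M$. Move them one at a time to a dilated copy of this arrangement centred at $z_l+\xi_l$, and contract it. Do this for the eight parity classes in turn. Then translate all the blocks simultaneously by $-\xi_l$; they stay apart because $\xi_l-\xi_{l'}=o(|z_l-z_{l'}|)$. This part of the plan contributes $O(\sqrt NH)$.

Suppose that there are $n_j=8^{-j}N/M^3$ blocks of side $s_j$, centred in the dyadic cubes of side $2^jMH$. In every parent cube, move the eight blocks along the diagonals towards the centre, until the gap $g$ between them is $s_j/H$. They now form a block of side $s_{j+1}=(2+1/H)s_j$. There are at most $\log N$ levels, so $s_j\le2^{j+1}s_0$. The fields \eqref{block} have disjoint supports. Hence level $j$ contributes at most
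\[
C\sqrt{n_js_j}\int_{s_j/H}^{2^jMH}(1+s_j/g)^{3/2}dg\le C(A)\sqrt{n_js_j}\;2^jMH\le C(A)\sqrt NH.
\]
This bound depends neither on $j$ nor on $M$.

Stop when the number of blocks is a large constant $J(A,\delta)$, and move them one at a time to the points of Lemma \ref{atoms}. They have side $O(N^{1/3})$ and travel a distance $O(N^{1/3}H)$, which contributes $O(\sqrt NH)$. In the original units their side is $O(aN^{1/3})=o(1)$, so the target is reached. Finally $a^3NH^2=aN^{1/3}$.
\end{proof}

\section{Comparison between the two regimes}

Under our hypotheses both regimes reach every target up to any fixed tolerance. They differ in the energy. For $a\le N^{-4}$, where both theorems apply, a fixed number of leaders costs more than a fixed percentage by a factor of order $N/\log^2N$. The percentage itself affects only $N_0$ in Theorem \ref{kinetic}, so it may even tend to zero slowly. It cannot do so quickly: by Theorem \ref{lower}, when $Na$ is bounded, a cost $O(aN^{1/3}\log^2N)$ requires $m\ge cN/\log^2N$.

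We next compare with the motions that far-field and mean-field models describe. We return to the original units, and call a motion \emph{dilute} if the centres stay at least $h/A$ apart at all times.

\begin{corollary}
Assume (H) and (K).
\begin{itemize}
\item[(i)] Under (T), every dilute motion that reaches the target in unit time dissipates at least $c(A,\delta,\lambda)\,Na$.
\item[(ii)] Let $Na=\lambda$ and $x^*\in Q$, and put
\[
J_N=\int_0^1\Big(\frac1{2N}\sum_i|X_i(t)-x^*|^2+\|v\|^2\Big)dt.
\]
As $N\to\infty$, the infimum of $J_N$ over all motions tends to zero, while its infimum over dilute motions stays bounded away from zero.
\end{itemize}
\end{corollary}
\begin{proof}
In a dilute motion the balls $B(X_i,h/(2A))$ are disjoint. Summing \eqref{SP} over them and using Sobolev's inequality, we get
\[
\frac1N\sum_i|\dot X_i|\le C\big((Na)^{-1/2}+1\big)\|v\|.
\]
This proves (i). It also proves the second claim of (ii), because (H) gives $\frac1N\sum_i|X_i(0)-x^*|\ge c(A)$ for large $N$.

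For the first claim take $\nu=\delta_{x^*}$ and $\delta$ small. Run the motion of Theorem \ref{kinetic} in time $N^{-1/3}$, and then stop. The spheres stay within distance one of $Q$, and the dissipation is $O(N^{-1/3}\log^2N)$. So $\limsup_N\inf J_N\le C\delta$, and $\delta$ is arbitrary.
\end{proof}

This does not contradict the $\Gamma$-convergence results of \cite{FPR,Z}, which concern regular binary interactions. It shows that for actual spheres, with dissipation as the cost, one cannot pass to the dilute limit first and optimize afterwards.

\section{Conclusions}

We have found the order of the minimal dissipation in both regimes of \cite{Z}, for the exact Stokes interactions. It is $aN^{4/3}$ for a fixed number $m\ge m_0$ of leaders when $a\le N^{-4}$, and $aN^{1/3}\log^2N$ for an evenly spread fraction of leaders when $Na$ is bounded.

Some cases remain open. Theorem \ref{lower} suggests the law $aN^{1/3}(\log^2N+N/m)$ for intermediate $m$ and small $a$, but there we have proved only the lower bound. Our upper bounds use the spins of the leaders whenever followers are present, whereas the lower bounds also cover the torque-free leaders of \cite{ZSM}. We also do not know whether $\cE_N/(aN^{1/3}\log^2N)$ has a limit in the kinetic regime.

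\begin{thebibliography}{99}
\bibitem{ACFK} G. Albi, Y.-P. Choi, M. Fornasier and D. Kalise, Mean field control hierarchy, \emph{Appl. Math. Optim.} 76 (2017).
\bibitem{ADHLM} F. Alouges, A. DeSimone, L. Heltai, A. Lefebvre and B. Merlet, Optimally swimming Stokesian robots, arXiv:1007.4920.
\bibitem{BOS} Y. Brenier, F. Otto and C. Seis, Upper bounds on coarsening rates in demixing binary viscous liquids, \emph{SIAM J. Math. Anal.} 43 (2011).
\bibitem{BCDL} E. Bru\`e, M. Colombo and C. De Lellis, Positive solutions of transport equations and classical nonuniqueness of characteristic curves, \emph{Arch. Ration. Mech. Anal.} 240 (2021).
\bibitem{CDL} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{FPR} M. Fornasier, B. Piccoli and F. Rossi, Mean-field sparse optimal control, \emph{Philos. Trans. R. Soc. A} 372 (2014).
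\bibitem{Ga} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{GH} O. Glass and T. Horsin, Lagrangian controllability at low Reynolds number, arXiv:1602.03045.
\bibitem{HS} M. Hillairet and L. Sabbagh, Global solutions to coupled (Navier-)Stokes Newton systems in $\R^3$, \emph{Asymptot. Anal.} (2023).
\bibitem{Ho} R. M. H\"ofer, Sedimentation of inertialess particles in Stokes flows, \emph{Comm. Math. Phys.} 360 (2018).
\bibitem{Ko} J. J. Kolumb\'an, Remote trajectory tracking of a rigid body in an incompressible fluid at low Reynolds number, arXiv:2202.13709.
\bibitem{Me} A. Mecherbet, Sedimentation of particles in Stokes flow, \emph{Kinet. Relat. Models} 12 (2019).
\bibitem{MSLB} S. Monter, L. T. Stutzer, S. A. M. Loos and C. Bechinger, Energy-efficient control of interacting microscopic systems: when longer paths save energy, arXiv:2603.16205.
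\bibitem{SZAM} H. Shum, M. Zoppello, M. Astwood and M. Morandotti, Control of microparticles through hydrodynamic interactions, arXiv:2406.05235.
\bibitem{WIGM} B. J. Walker, K. Ishimoto, E. A. Gaffney and C. Moreau, The control of particles in the Stokes limit, arXiv:2105.13550.
\bibitem{Xia} Q. Xia, Optimal paths related to transport problems, \emph{Commun. Contemp. Math.} 5 (2003).
\bibitem{Z} M. Zoppello, Mean-field and kinetic limit of affine control systems: optimal control through leaders, arXiv preprint, November 2021.
\bibitem{ZSM} M. Zoppello, H. Shum and M. Morandotti, Controllability and kinetic limit of spherical particles immersed in a viscous fluid, arXiv:2410.16793.
\end{thebibliography}

\end{document}
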